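# UNCOMPUTABLE STEP SIZE BOUNDS FOR MONOTONE INCLUSION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang proved that the iteration of Takahashi, Takahashi and Toyoda converges for freely varying step sizes that stay away from $0$ and $2\kappa$. We ask how far $2\kappa$ can be raised for an individual problem given by rational matrices, all other hypotheses being kept. With $\kappa=1$, the exact bounds that occur are precisely the upper semicomputable numbers in $[2,\infty]$. For each rational $\varepsilon>0$, no algorithm can distinguish the bound $2+\varepsilon$ from the bound $\infty$. If the slow variation condition that Wang removed is restored, the exact bound is algebraic or infinite, and it can be computed.

2020 *Mathematics Subject Classification.* 47J25, 47H05, 47H09, 03D35, 15A60.

*Key words and phrases.* Monotone inclusion, nonexpansive mapping, variable step size, joint spectral radius, semicomputable number.

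## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\kappa$-inverse strongly monotone, $B$ maximal monotone with domain in $C$, and $S:C\to C$ nonexpansive. The common solution problem asks for a point of

$$\Omega=\mathrm{Fix}(S)\cap(A+B)^{-1}(0), \tag{1.1}$$

which is assumed nonempty. Takahashi, Takahashi and Toyoda [13] introduced the iteration

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S[\alpha_nu+(1-\alpha_n)T_{r_n}x_n], \tag{1.2}$$

where $T_r=(I+rB)^{-1}(I-rA)$ and $\alpha_n,\beta_n\in[0,1]$. They proved that $x_n\to P_\Omega u$ if the following conditions hold with $\bar r=2\kappa$:

(i) $|r_{n+1}-r_n|\to0$;

(ii) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(iii) $0<a\le r_n\le b<\bar r$ and $0<c\le\beta_n\le d<1$ for some constants $a,b,c,d$.

Wang [15] showed that (i) is unnecessary.

The number $2\kappa$ cannot be raised for all problems at once: if $A=I$, $B=0$ and $S=-I$, then $ST_2=I$. For an individual problem there may be much more room. Call $\bar r\in(0,\infty]$ a *valid bound* for $(A,B,S)$ if (ii) and (iii) imply $x_n\to P_\Omega u$ for all $u$ and $x_0$. The supremum of the valid bounds is itself valid, and we call it the *critical step size* $r^*$. Define $r^*_{\rm slow}$ in the same way with (i) added. The two theorems give

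$$2\kappa\le r^*\le r^*_{\rm slow}\le\infty .$$

In this note we determine the possible values of $r^*$ when $\kappa=1$, $C=H$ is a Euclidean space, and $A,B,S$ are rational matrices. They are exactly the upper semicomputable numbers in $[2,\infty]$ (Theorem 3.4). Thus $r^*$ can be $\pi$, or a number that no algorithm approximates to prescribed accuracy. In contrast, $r^*_{\rm slow}$ is algebraic or infinite and is computable from the data (Corollary 3.2).

It also follows that the constant in Wang's theorem is best possible in an algorithmic sense. For every $\varepsilon>0$, any algorithm that always returns a valid bound must return at most $2+\varepsilon$ on some problems with $r^*=\infty$ (Theorem 3.5).

Steps beyond $2\kappa$ have been justified in other settings, such as forward–backward splitting with restricted relaxation parameters [2] and gradient descent with special schedules [1]. Sharp constants are also known for related splittings [12]. These results give bounds for classes of operators, whereas $r^*$ is the exact bound for one problem. The known noncomputability results in metric fixed point theory [11] concern fixed points and rates of convergence.

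The closest earlier result is due to Blondel and Tsitsiklis [5]: it is undecidable whether a pair of rational matrices has joint spectral radius at most one. That radius can nevertheless be computed to any accuracy, which is false for $r^*$. We borrow the use of a rank-one restart from [5] and the matrix encoding of Diophantine equations from work such as [3]. Accumulating exponentially small effects over many rounds is familiar from probabilistic automata [6]. The form of our characterization follows Hochman and Meyerovitch [8], who identified the entropies of multidimensional shifts of finite type.

The main difficulty here is that the matrices $ST_r$ are far from arbitrary. They are nonexpansive for $r\le2$, so a simulation must run on the slight expansion available just above $2$, and it must remain stable under much larger steps. Lemma 2.6 resolves this.

## 2. Preliminaries and notation

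From now on $C=H$ is a Euclidean space and $\kappa=1$. The latter is achieved by passing to $(\kappa A,\kappa B,r_n/\kappa)$. By *linear data* we mean real square matrices $A,B,S$ such that

$$\langle Ax,x\rangle\ge\|Ax\|^2,\qquad\langle Bx,x\rangle\ge0,\qquad\|Sx\|\le\|x\|\qquad(x\in H).$$

They are *rational data* if all entries are rational. We write $M_r=ST_r$ and $\mathbb N=\{0,1,\dots\}$.

A number $\gamma\in\mathbb R\cup\{\infty\}$ is *upper semicomputable* if $\{q\in\mathbb Q:q>\gamma\}$ is computably enumerable. In particular, $\infty$ is upper semicomputable.

The spectral radius of a matrix is denoted by $\rho$. The *joint spectral radius* of a nonempty compact set $\mathcal M$ of matrices is

$$\hat\rho(\mathcal M)=\inf_{n\ge1}\ \max\{\|X_n\cdots X_1\|^{1/n}:X_i\in\mathcal M\}.$$

It does not depend on the operator norm used.

**Lemma 2.1** ([4], [9, Chapters 1 and 2]). *Let $\mathcal M$ be a nonempty compact set of real square matrices of the same size.*

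(a) *If every finite product from $\mathcal M$ has spectral radius at most $1$, then $\hat\rho(\mathcal M)\le1$.*

(b) *If $\mathcal M$ is simultaneously block triangular, then $\hat\rho(\mathcal M)$ is the largest joint spectral radius of its families of diagonal blocks.*

(c) *If $\mathcal M$ has no nontrivial common invariant subspace and $\hat\rho(\mathcal M)\le1$, then all its members are nonexpansive for one norm.*

**Lemma 2.2** (Davis, Putnam, Robinson, Matiyasevich; see [10]). *Every computably enumerable subset of $\mathbb N^j$ is the projection onto the first $j$ coordinates of a set $\{n\in\mathbb N^k:D(n)=0\}$, where $k\ge j$ and $D$ is a polynomial with integer coefficients.*

We also use Tarski's theorem [14] that the ordered field of real numbers admits effective quantifier elimination.

The next two lemmas relate (1.2) to matrix products.

**Lemma 2.3.** *For linear data, $\Omega$ and $V=\Omega^\perp$ are invariant under $A$, $B$ and $S$, and $M_r=I$ on $\Omega$. Assume* (ii) *and* (iii) *for some $\bar r$, and put $W_n=\beta_nI+(1-\beta_n)M_{r_n}$. If there is $L\ge1$ such that*

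$$\|W_{n+L-1}\cdots W_n|_V\|\le\tfrac12\quad\text{for all large }n, \tag{2.1}$$

*then $x_n\to P_\Omega u$ for all $u$ and $x_0$.*

*Proof.* If $x\in\Omega$, then $0=\langle(A+B)x,x\rangle\ge\|Ax\|^2$. Hence the monotone matrices $A$, $B$ and $I-S$ all annihilate $x$. If a monotone matrix $X$ annihilates $x$, then so does $X^T$, because $X+X^T$ is positive semidefinite and its quadratic form vanishes at $x$. This proves the first assertion, and we may treat $\Omega$ and $V$ separately.

On $\Omega$ the iteration reads $x_{n+1}-u=(1-\alpha_n(1-\beta_n))(x_n-u)$, so $x_n\to u$. On $V$ it reads

$$x_{n+1}=W_nx_n+\alpha_n(1-\beta_n)(Su-M_{r_n}x_n).$$

The matrices $M_{r_n}$ are bounded and $\alpha_n\to0$. Therefore $\|x_{n+L}\|\le(\frac12+o(1))\|x_n\|+o(1)$, and $x_n\to0$. □

**Lemma 2.4.** *Let $r\mapsto X_r$ be a continuous matrix function on $[a,b]$, where $a\le b$. Suppose that $\hat\rho(\{X_r\})\le1$ and that no $X_r$ has the eigenvalue $1$. If $0<c\le d<1$, then*

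$$\hat\rho\big(\{\beta I+(1-\beta)X_r:\beta\in[c,d],\ r\in[a,b]\}\big)<1.$$

*Proof.* By Lemma 2.1(b) we may assume that the $X_r$ have no nontrivial common invariant subspace. By Lemma 2.1(c) they are then nonexpansive for some norm, which we use in this proof.

Suppose that the conclusion fails. For each $k$, some product of $k^2$ matrices $W_i=\beta_iI+(1-\beta_i)X_{r_i}$ then has operator norm $1$. Choose a unit vector $v_k$ and a unit functional $f_k$ with

$$f_k(W_{k^2}\cdots W_1v_k)=1.$$

Expanding the product gives a convex combination, with positive coefficients, of all ordered subproducts $P$ of $X_{r_{k^2}}\cdots X_{r_1}$, including the empty one. Each satisfies $f_k(Pv_k)\le1$, so each satisfies $f_k(Pv_k)=1$.

Some interval $\Delta_k\subseteq[a,b]$ of length $(b-a)/k$ contains $r_i$ for at least $k$ indices $i$. Thus for every $j\le k$ there is a product $P$ of $j$ matrices with parameters in $\Delta_k$ such that $f_k(Pv_k)=1$. Along a subsequence, $v_k\to v$, $f_k\to f$, and the endpoints of $\Delta_k$ tend to a point $r$. It follows that $f(X_r^jv)=1$ for all $j\ge0$. The characteristic polynomial $p$ of $X_r$ now satisfies $p(1)=f(p(X_r)v)=0$, a contradiction. □

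We turn to the tools for building examples. A *gain* is a function

$$t(r)=\frac{1-\lambda r}{1+\mu r},\qquad\lambda\in\{0,1\},\quad\mu\in\mathbb Q,\ \mu\ge0.$$

It is the mapping $T_r$ for the scalar operators $A=\lambda$, $B=\mu$. An *expansion* of a function $F$ on $(0,\infty)^L$ is a representation

$$F(r_1,\dots,r_L)=\sum_{j=1}^Jt_{j1}(r_1)\cdots t_{jL}(r_L)\,X_j \tag{2.2}$$

with gains $t_{jl}$ and rational $m\times m$ matrices $X_j$. The scalar case $m=1$ is included. The *weight* of the expansion is $\sum_j\|X_j\|$.

Weights add when expansions are added. They multiply when an expansion is multiplied by a scalar expansion in disjoint variables. Since $1$ is a gain, unused variables can be inserted without changing the weight.

**Lemma 2.5.** *Let $F$ have an expansion of weight less than $1$ in $L\ge2$ variables. Then there are rational data, with $A$ a coordinate projection and $B$ diagonal, that have the following properties.*

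(a) *For every $R\subseteq(0,\infty)$, some product of matrices $M_r$ with $r\in R$ has spectral radius greater than $1$ if and only if some product of values of $F$ on $R^L$ does.*

(b) *If $F(r,\dots,r)=0$, then $M_r$ is nilpotent.*

*Proof.* Choose positive rationals $\sigma_j$ with $\sigma_j^2\ge\|X_j\|$ and $\sum_j\sigma_j^2\le1$. Put $E=(\mathbb R^m)^J$, and define $Y:\mathbb R^m\to E$ and $Z:E\to\mathbb R^m$ by

$$Yv=(\sigma_jv)_j,\qquad Z(v_j)_j=\sum_j\sigma_j^{-1}X_jv_j.$$

Then $\|Y\|\le1$, and $\|Z\|\le1$ by the Cauchy–Schwarz inequality.

Let $H=E_1\oplus\dots\oplus E_L$, where each $E_l$ is a copy of $E$. On the $j$th component of $E_l$, let $A$ and $B$ be multiplication by the numbers $\lambda$ and $\mu$ of the gain $t_{jl}$. Let $S$ map $E_l$ identically onto $E_{l+1}$ for $l<L$, and map $E_L$ into $E_1$ by $YZ$. These are rational data. With $D_l(r)=T_r|_{E_l}$, formula (2.2) becomes

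$$ZD_L(r_L)\cdots D_1(r_1)Y=F(r_1,\dots,r_L).$$

A product $\Pi=M_{r_{kL}}\cdots M_{r_1}$ leaves every $E_l$ invariant. On $E_1$ it equals $(YZ\Delta_k)\cdots(YZ\Delta_1)$, where $\Delta_i=D_L(r_{iL})\cdots D_1(r_{(i-1)L+1})$. Recall that $PQ$ and $QP$ have the same nonzero eigenvalues. Hence the nonzero eigenvalues of $\Pi|_{E_1}$ are those of

$$(Z\Delta_kY)\cdots(Z\Delta_1Y),$$

which is a product of $k$ values of $F$. Every such product arises in this way.

For $l>1$, write $\Pi=\Pi''\Pi'$, where $\Pi'$ consists of the $L-l+1$ factors applied first and maps $E_l$ into $E_1$. Then $\Pi|_{E_l}$ has the same nonzero eigenvalues as $\Pi'\Pi''|_{E_1}$. This is a product of the kind just treated, with the steps shifted cyclically.

The $L$th power of any product of matrices $M_r$ has length divisible by $L$, so (a) and (b) follow. □

The next lemma makes the restriction on the weight harmless. Its function $G$ has arbitrarily small weight, yet attains its global maximum $1$ at steps that may be arbitrarily close to $2$.

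**Lemma 2.6.** *Let $\tau>2$ be rational and $\delta>0$. There is a scalar function $G$ of finitely many variables, with an expansion of weight less than $\delta$, such that $0\le G\le1$ everywhere and $G(\tau,\dots,\tau)=1$.*

*Proof.* Choose a rational $\mu>0$ with $1+\mu\tau<\tau-1$, and put

$$\ell(r)=\frac{1+\mu r}{1+\mu\tau},\qquad\varphi(r)=\frac{r-1}{(\tau-1)\ell(r)}.$$

Then $\varphi(\tau)=1$, and $\varphi$ is a multiple of one gain, of weight $\omega=(1+\mu\tau)/(\tau-1)<1$.

The square $\varphi^2$ has a double pole, so we replace it by a majorant that has an expansion. Choose a rational $\zeta>0$ so small that both affine functions $\ell_\pm(r)=\ell(r)\pm\zeta(r-\tau)$ have positive coefficients. Set

$$\chi(r)=\frac{(r-1)^2}{(\tau-1)^2\ell_+(r)\ell_-(r)}.$$

Since $0<\ell_+\ell_-\le\ell^2$ on $[0,\infty)$, we have $\chi\ge\varphi^2$ there, and $\chi(\tau)=1$. The functions $\ell_\pm$ are distinct and equal $1$ at $\tau$, so they are not proportional. By partial fractions, $\chi$ is a rational linear combination of three gains with $\lambda=0$. In particular it is bounded.

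Fix $p$ with $\omega^p\le\frac14$. Let $K\ge1$ be an integer that bounds both the supremum and the weight of $\chi(r_1)\cdots\chi(r_p)$. Take $k=8K$ disjoint groups of $p$ variables. Let $w_i$ be the product of $\varphi$ over the $i$th group, and $z_i$ the product of $\chi$ over it. Thus $w_i^2\le z_i\le K$. Define

$$\Phi=\frac2k\sum_iw_i-\frac1{k^2}\Big(\sum_{i\ne j}w_iw_j+\sum_iz_i\Big).$$

For $i\ne j$ the functions $w_i$ and $w_j$ involve disjoint variables. Hence $\Phi$ has an expansion of weight at most $\frac12+\frac1{16}+\frac Kk<\frac34$. On the other hand,

$$1-\Phi=\Big(1-\frac1k\sum_iw_i\Big)^2+\frac1{k^2}\sum_i(z_i-w_i^2)\ge0,$$

with equality at $(\tau,\dots,\tau)$. The bounds $|w_i|\le K$ and $|w_iw_j|\le K$ give $1-\Phi\le4K$. Consequently

$$G_0=1-\frac1{4K}+\frac{\Phi}{4K}$$

takes values in $[0,1]$, equals $1$ at $(\tau,\dots,\tau)$, and has an expansion of weight at most $1-\frac1{16K}$. Let $G$ be the product of sufficiently many copies of $G_0$ in disjoint variables. □

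The last lemma lets a step size act as a binary choice.

**Lemma 2.7.** *For every rational $\tau>2$ there is a rational linear combination $g$ of gains such that $0\le g\le1$ on $(0,\infty)$, $g(2)=0$ and $g(\tau)=1$.*

*Proof.* Use the variable $z=r/(1+r)\in[0,1]$. Let $\mathcal L\subseteq C^2[0,1]$ be the real span of $1$ and the functions

$$\frac1{1+\mu r}=\frac{1-z}{1-(1-\mu)z},\qquad\mu\in\mathbb Q,\ \mu>0.$$

The closure of $\mathcal L$ contains these functions for all real $\mu>0$, and hence their $\mu$-derivatives at $\mu=1$. It therefore contains $1$ and all $(1-z)z^j$, so $\mathcal L$ is dense in $C^2[0,1]$.

Put $z_0=2/3$ and $z_1=\tau/(1+\tau)$. Let $\mathcal A\subseteq C^2[0,1]$ be the affine subspace defined by

$$h(z_0)=0,\qquad h(z_1)=1,\qquad h'(z_0)=h'(z_1)=0.$$

Its members with $h''(z_0)>0>h''(z_1)$ and $0<h<1$ on $[0,1]\setminus\{z_0,z_1\}$ form a nonempty relatively open set. This set meets $\mathcal L$, because a dense linear subspace meets a closed affine subspace of finite codimension densely.

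For a fixed finite list of gains, the four conditions defining $\mathcal A$ are linear equations with rational coefficients. Their rational solutions are dense among their real solutions, so the combination can be chosen rational. □

## 3. Critical step sizes

We first show that the critical step size is determined by periodic step sequences. Given linear data, call $b>0$ *obstructed* if one of the following holds:

(O1) $\mathrm{Fix}(M_r)\ne\Omega$ for some $r\in(0,b]$;

(O2) $\rho(M_{s_k}\cdots M_{s_1})>1$ for some $k\ge1$ and $s_1,\dots,s_k\in(0,b]$.

**Theorem 3.1.** *For linear data, $r^*$ is the infimum of the obstructed numbers, where $\inf\emptyset=\infty$. The same formula gives $r^*_{\rm slow}$ if only $k=1$ is allowed in* (O2).

*Proof.* Suppose that (O1) holds, and take $x\in\mathrm{Fix}(M_r)\setminus\Omega$. With $r_n=r$, $x_0=x$ and $u=T_rx$, we get $x_n=x$ for every $n$. So $(x_n)$ does not converge to a point of $\Omega$.

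Suppose that (O2) holds. For small $\beta\in(0,1)$, the matrix

$$W=(\beta I+(1-\beta)M_{s_k})\cdots(\beta I+(1-\beta)M_{s_1})$$

still has $\rho(W)>1$. Let $(r_n)$ repeat $s_1,\dots,s_k$ periodically, and put

$$u=0,\qquad\alpha_n=\frac1{n+2},\qquad\theta_n=\frac{1-\alpha_n}{1-\beta\alpha_n},\qquad\beta_n=\beta\theta_n\in[\beta/2,\beta].$$

Then $(1-\beta_n)(1-\alpha_n)=\theta_n(1-\beta)$, and so

$$x_{jk}=\theta_0\cdots\theta_{jk-1}W^jx_0.$$

Since $\theta_n\to1$ and $\|W^j\|\ge\rho(W)^j$, the sequence $(x_n)$ is unbounded for some $x_0$.

Hence $r^*\le b$ for every obstructed $b$. The steps used above are constant in case (O1) and in case (O2) with $k=1$. This gives the corresponding inequality for $r^*_{\rm slow}$.

Conversely, let $b$ be unobstructed, and consider parameters with (ii), $r_n\in[a,b]$ and $\beta_n\in[c,d]$ as in (iii). By Lemma 2.1(a), the family $M_r|_V$, $r\in[a,b]$, satisfies the hypotheses of Lemma 2.4. This gives (2.1), and Lemma 2.3 gives convergence.

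Finally, assume (i), and suppose only that (O1) and the case $k=1$ of (O2) fail at $b$. We use the standard argument for slowly varying systems (cf. [7]). Apply Lemma 2.4 to each one-point interval $\{r\}\subseteq[a,b]$. By uniform continuity we obtain a length $L_r$ and a neighbourhood $U_r$ of $r$ such that every product of $L_r$ matrices

$$(\beta I+(1-\beta)M_s)|_V,\qquad\beta\in[c,d],\ s\in U_r,$$

has norm at most $\frac12$. Cover $[a,b]$ by finitely many $U_r$, and let $L$ be a common multiple of the corresponding $L_r$. By (i) and Lebesgue's number lemma, for large $n$ the steps $r_n,\dots,r_{n+L-1}$ lie in one member of this cover. Thus (2.1) holds again. □

**Corollary 3.2.** *For rational data, $r^*$ is upper semicomputable. The number $r^*_{\rm slow}$ is algebraic or infinite, and an algorithm finds it exactly from the data.*

*Proof.* For each fixed $k$, conditions (O1) and (O2) are first-order formulas in $b$ over the real field, with rational coefficients. Quantifier elimination with $k=1$ proves the claim about $r^*_{\rm slow}$.

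A rational $q$ exceeds $r^*$ if and only if, for some $k$, there is $b\in(0,q)$ satisfying one of these formulas. This is decidable for each pair $(q,k)$, so such $q$ can be enumerated. □

**Example 3.3.** In $\mathbb R^2$ let $A=\mathrm{diag}(1,0)$ and $B=\mathrm{diag}(0,1)$, and let $S$ exchange the coordinates. Then

$$M_r^2=\frac{1-r}{1+r}\,I,\qquad M_sM_r\binom10=\frac{1-r}{1+s}\binom10.$$

The first identity gives $r^*_{\rm slow}=\infty$. The second, with $0<s<r-2$, shows that every $r>2$ is obstructed. Together with Wang's theorem this gives $r^*=2$.

We can now prove the main result.

**Theorem 3.4.** *A number $\gamma$ is the critical step size of some rational data if and only if $\gamma\in[2,\infty]$ and $\gamma$ is upper semicomputable. The data can be chosen with $A$ a nonzero coordinate projection, $B$ diagonal, and $r^*_{\rm slow}=\infty$.*

*If $\gamma>2$, one can also arrange that $M_r$ is nilpotent for every $r>0$, and that the following holds for every real $b>\gamma$. Some periodic step sequence in $[2,b]$ produces unbounded iterates, for suitable $u$, $x_0$ and parameters $\alpha_n,\beta_n$ as in* (ii) *and* (iii).

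*Proof.* Necessity follows from Wang's theorem and Corollary 3.2. Example 3.3 settles $\gamma=2$. Let $\gamma>2$ be upper semicomputable, and fix a rational $\tau\in(2,\gamma)$.

STEP 1. *A polynomial that detects $\gamma$.* Apply Lemma 2.2 to

$$\{(n_1,n_2)\in\mathbb N^2:n_2\ge1,\ n_1/n_2>\gamma\},$$

obtaining a polynomial $D$ on $\mathbb N^k$. For $r>0$ put

$$Q_r(n)=\frac{n_2r-n_1}{1+r}-n_2D(n)^2=n_2\big(1-D(n)^2\big)-\frac{n_1+n_2}{1+r}.$$

We claim that

$$Q_r(n)>0\ \text{ for some }n\in\mathbb N^k\quad\Longleftrightarrow\quad r>\gamma. \tag{3.1}$$

If $Q_r(n)>0$, the second expression forces the integer $D(n)$ to vanish. The first then gives $r>n_1/n_2>\gamma$. Conversely, if $r>\gamma$, choose $n_1/n_2\in(\gamma,r)$ and complete $(n_1,n_2)$ to a zero of $D$.

STEP 2. *Matrices that evaluate it.* Let $v(n)$ be the vector of all monomials in $n_1,\dots,n_k$ up to a degree so large that

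$$Q_r(n)=\Big\langle p+\frac q{1+r},\,v(n)\Big\rangle$$

for integer vectors $p$ and $q\ne0$. The identity $v(n'+n)=U(n)v(n')$ defines integer matrices $U(n)$. Their entries are polynomials in $n$, and $U(n+n')=U(n)U(n')$. Write $|n|=n_1+\dots+n_k$. The matrices

$$N(n)=\begin{pmatrix}1&0\\0&2^{-|n|}U(n)\end{pmatrix},\qquad n\in\mathbb N^k,$$

form a bounded monoid. It is generated by the matrices $N_1,\dots,N_k$ that correspond to the unit vectors of $\mathbb N^k$.

Choose an integer $\Lambda\ge\sup_n2^{-|n|}\|v(n)\|$, and put $\eta=1/(\Lambda(\|p\|_1+\|q\|_1))$. Define

$$\xi=\binom1{v(0)},\qquad\psi_r=\binom1{\eta\,(p+q/(1+r))},\qquad N_0(r)=\xi\psi_r^T.$$

Then

$$\psi_r^TN(n)\xi=1+\eta\,2^{-|n|}Q_r(n)\ge0, \tag{3.2}$$

where the inequality follows from the choice of $\eta$.

If $r\le\gamma$, the numbers (3.2) lie in $[0,1]$ by (3.1). A product of matrices from

$$\mathcal N=\{N_1,\dots,N_k\}\cup\{N_0(r):r\in(0,\infty),\ r\le\gamma\}$$

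is either some $N(n)$, or a product of numbers (3.2) times a matrix $N(n')\xi\psi_r^TN(n'')$. Hence the products from $\mathcal N$ are uniformly bounded.

If $b>\gamma$, then (3.1) and (3.2) provide $n$ such that $N_0(b)N(n)$ has the eigenvector $\xi$ with an eigenvalue greater than $1$.

STEP 3. *Selection by step sizes.* Take $g$ from Lemma 2.7, and define

$$h_i=g(s_i)\prod_{j=1}^{i-1}(1-g(s_j))\quad(1\le i\le k),\qquad h_0=\prod_{j=1}^k(1-g(s_j)).$$

These functions are nonnegative and have sum $1$. With three further variables $s_0,s,s'$, put

$$F_0=\big(g(s)-g(s')\big)\Big(h_0N_0(s_0)+\sum_{i=1}^kh_iN_i\Big).$$

This function has an expansion. By Lemma 2.6 there is $G$, in new variables, such that $F=GF_0$ has an expansion of weight less than $1$. Let $(A,B,S)$ be the data that Lemma 2.5 assigns to $F$. The expansion of $G$ contains gains with $\lambda=1$, so $A\ne0$.

Because of the factor $g(s)-g(s')$, we have $F(r,\dots,r)=0$. Thus every $M_r$ is nilpotent, and $\mathrm{Fix}(M_r)=\Omega=\{0\}$. So (O1) never holds, and $r^*_{\rm slow}=\infty$ by Theorem 3.1.

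Let $b\le\gamma$ be finite. When all variables lie in $(0,b]$, the value of $F$ is a number in $[-1,1]$ times a convex combination of members of $\mathcal N$. Products of such values are uniformly bounded, so each has spectral radius at most $1$. By Lemma 2.5(a), $b$ is unobstructed.

Let $b>\gamma$. Give the variables of $G$ the value $\tau$, and take $s=\tau$, $s'=2$, $s_0=b$. Then $F=N_0(b)$ when $s_1=\dots=s_k=2$. Changing one $s_i$ to $\tau$ gives $F=N_i$. By Step 2 and Lemma 2.5(a), condition (O2) holds with steps in $\{2,\tau,b\}$.

Theorem 3.1 now gives $r^*=\gamma$, and its proof supplies the unbounded iterates. □

For example, let $\mathcal K\subseteq\mathbb N$ be the halting set. The number $3-\sum_{e\in\mathcal K}4^{-e-1}$ is upper semicomputable and not computable. It is therefore an uncomputable critical step size of a single triple of rational matrices. The next theorem shows that even a rough estimate of $r^*$ is impossible in general.

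**Theorem 3.5.** *Let $\varepsilon>0$ be rational. There are a Euclidean space, a nonzero coordinate projection $A$, a diagonal matrix $B$, and a computable sequence of matrices $(S_e)_{e\in\mathbb N}$ such that the triples $(A,B,S_e)$ are rational data with $r^*_{\rm slow}=\infty$ and*

$$r^*=\begin{cases}2+\varepsilon,&e\in\mathcal K,\\ \infty,&e\notin\mathcal K.\end{cases}$$

*Hence no algorithm distinguishes these two cases. An algorithm that returns a valid bound in $\mathbb Q\cup\{\infty\}$ for all rational data returns at most $2+\varepsilon$ for infinitely many $e$ with $r^*=\infty$.*

*Proof.* Put $\tau=2+\varepsilon/2$, and apply Lemma 2.2 once to

$$\{(e,n_1,n_2):e\in\mathcal K,\ n_2\ge1,\ n_1/n_2>2+\varepsilon\}.$$

Substituting a value for $e$ gives the polynomial needed in Step 1 above, for $\gamma=2+\varepsilon$ or $\gamma=\infty$ respectively.

The number of its variables and a bound on its degree do not depend on $e$. So we can use the same $v$, $\Lambda$, $\xi$ and $N_1,\dots,N_k$ for all $e$. Only $\eta p$ and $\eta q$ vary. They are computable from $e$ and have norm at most $1$.

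Consequently $F_0$ has an expansion with a fixed list of gains, whose coefficient matrices are computable from $e$ and bounded independently of $e$. We may therefore choose $G$, and the numbers $\sigma_j$ of Lemma 2.5, independently of $e$. Then $H$, $A$ and $B$ are fixed, and $S_e$ is computable from $e$. The proof of Theorem 3.4 gives the stated values.

A valid bound is at most $2+\varepsilon$ whenever $e\in\mathcal K$. If an algorithm returned a larger one for all but finitely many $e\notin\mathcal K$, then $\mathcal K$ would be decidable. □

**Remark 3.6.** As in [13] and [15], a valid bound must work for every choice of $0<c\le d<1$. The unbounded sequences above use small values of $\beta_n$ that depend on the data and on $b$. We make no claim about the exact bound for one prescribed value, such as $\beta_n=\frac12$.

**Remark 3.7.** The fixed point part of (1.1) is essential to the construction. Suppose that $A$ and $B$ are diagonal and $S$ is an orthogonal projection, possibly $I$. Then $ST_rS$ is symmetric, with norm $\rho(M_r)$. A product of matrices $M_r$ has the same nonzero eigenvalues as the corresponding product of matrices $ST_rS$. Hence Theorem 3.1 gives $r^*=r^*_{\rm slow}$, so for such data condition (i) can be removed over the whole range of step sizes. We do not know whether $r^*$ can be uncomputable when $S=I$ and $A,B$ do not commute.

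## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization*, Math. Program. **213** (2025), 1105–1118.

[2] S. Bartz, M. N. Dao and H. M. Phan, *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. **82** (2022), 351–373.

[3] P. Bell, V. Halava, T. Harju, J. Karhumäki and I. Potapov, *Matrix equations and Hilbert's tenth problem*, Internat. J. Algebra Comput. **18** (2008), 1231–1241.

[4] M. A. Berger and Y. Wang, *Bounded semigroups of matrices*, Linear Algebra Appl. **166** (1992), 21–27.

[5] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett. **41** (2000), 135–140.

[6] A. Condon and R. J. Lipton, *On the complexity of space bounded interactive proofs*, in: Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989, 462–467.

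[7] C. A. Desoer, *Slowly varying discrete system $x_{i+1}=A_ix_i$*, Electron. Lett. **6** (1970), 339–340.

[8] M. Hochman and T. Meyerovitch, *A characterization of the entropies of multidimensional shifts of finite type*, Ann. of Math. **171** (2010), 2011–2038.

[9] R. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, Berlin, 2009.

[10] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[11] E. Neumann, *Computational problems in metric fixed point theory and their Weihrauch degrees*, Log. Methods Comput. Sci. **11** (2015), 1–44.

[12] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373, 2026.

[13] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

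[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.

[15] F. Wang, *A note on iterative common solution to monotone inclusion and fixed point problems*, J. Nonlinear Convex Anal. **15** (2014), 573–579.
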